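\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks[1]

\begin{document}
\title{Time-Entanglement QKD: The Maximal Secret Key Rate of Lossy Links with Detector Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-entanglement quantum key distribution (QKD), Alice and Bob distill a key from the jittered detection times of photon pairs. Boutros and Soljanin found the maximal secrecy rate of a frame that holds a single pair. This paper removes the frames, admits photon loss and dark counts, and maximizes the key rate per unit time over all public-discussion protocols and all source brightnesses. The source is Poisson, the detectors have no downtime, and the eavesdropper sees only the public channel. If the two detection efficiencies satisfy $\eta_A+\eta_B\le 1/3$, we determine the maximal rate exactly for every bounded jitter density. For Gaussian jitter of variance $\sigma^2$ at each detector, it equals $\Li_{3/2}(\eta_A\eta_B)/(4\sqrt{2\pi}\,\sigma)$ nats per unit time, whatever the dark count rates. The converse shows that Poisson records carry less mutual information than Gaussian processes with the same spectra, at every brightness. Some loss is necessary: for a lossless link with Gaussian jitter and no dark counts, we prove that the inequality is reversed at high brightness. At arbitrary efficiencies, the formula is correct within a factor of two. We also reduce the error in the single-frame formula from polynomial to exponential in the signal-to-noise ratio.
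\end{abstract}

%%------------------------------------------------------------------
\section{Introduction}

Quantum key distribution gives two distant parties, Alice and Bob, correlated observations from which they derive a common secret. In time-entanglement QKD (TE-QKD), these observations are detection times. A source emits photon pairs at the instants of a Poisson process and sends one photon of each pair to each party. A detection time is a real number, so one pair can yield several key bits.

The two lists of detection times never coincide. Jitter displaces each detection, loss removes some photons, and dark counts insert false ones. Alice and Bob therefore talk over a public channel to reconcile their data, and then shorten the result to erase what an eavesdropper, Eve, has heard. When Eve has no other information, the best key rate is the mutual information between the two observations \cite{Maurer,AC}. We work under this assumption, as in \cite{BS}.

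A common way to handle the data is pulse position modulation (PPM), which cuts time into frames and keeps those holding a single photon. Boutros and Soljanin \cite[Theorem~3]{BS} expressed the maximal secrecy rate $I(X;Y)$ of such a frame as an integral. For a frame of unit length and Gaussian jitter of variance $\sigma^2=1/\gamma$, they obtained \cite[Corollary~2]{BS}
\begin{equation}
\label{equ_BS}
I(X;Y)=\bigl(1+\bigO(\gamma^{-1/2})\bigr)\,\frac12\log\frac{\gamma}{4\pi e}+\bigO(\gamma^{-\alpha/2}),\qquad 0<\alpha<1 .
\end{equation}
This remains the benchmark in recent work on reconciliation codes \cite{ALB}. Dark counts and downtime in PPM are studied in \cite{BCS}, frames with several photons and with loss in \cite{Brougham}, and the regime of high photon efficiency in \cite{KWW}.

Formula (\ref{equ_BS}) bounds the key per retained frame. It does not bound the key per second, since one may brighten the source and use every detection. The difficulty is that Bob then no longer knows which of his detections goes with which of Alice's. The entropy of this hidden matching appears in timing channels with identical particles \cite{RM}. For displaced Poisson processes, its rate is shown to exist and is expanded at low density in \cite{Corr}, and the local structure of the posterior matching is analyzed in \cite{FWY}. To our knowledge, the maximum of the information rate over the brightness has not been determined.

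This paper finds that maximum for links whose detection efficiencies sum to at most $1/3$. The answer is the classical information rate of two Gaussian processes \cite{Pinsker} having the spectra of the two records. The central limit theorem suggests this value for a very bright source. Our main point is that no finite brightness does better. This is not a general principle, and we prove that it fails on a lossless link with Gaussian jitter.

The rest of the paper proceeds as follows. Sec.~\ref{sec_notation} fixes notation and lists the results. Sec.~\ref{sec_model} describes the frame model and the frameless model. Sec.~\ref{sec_frame} sharpens (\ref{equ_BS}). Sec.~\ref{sec_corr} studies the joint law of the two records, and Sec.~\ref{sec_rates} derives the secret key rates.

%%------------------------------------------------------------------
\section{Notation and Main Contributions \label{sec_notation}}
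Logarithms are natural, and $[a,b[$ is a half-open interval. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$. We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$, $\Li_{3/2}(x)=\sum_{n\ge1}x^n/n^{3/2}$, and $\zeta(3/2)=\Li_{3/2}(1)$.

The set obtained by adding a point $x$ to a set $A$ is $A+x$. We often use the Mecke formula \cite[Ch.~4]{LP}: for a Poisson process $A$ with intensity measure $\mu$,
\[
\E\sum_{x\in A}F(x,A)=\int\E F(x,A+x)\,\mu(dx),
\]
and similarly for sums over tuples of distinct points.

Let $g$ be the density of the difference between the two detection times of a pair. We assume throughout that $g$ is bounded. Define, for $0\le x\le1$,
\begin{equation}
\label{equ_G}
G(x)=-\frac1{4\pi}\int_\R\log\bigl(1-x|\hat g(\omega)|^2\bigr)d\omega=\sum_{n\ge1}\frac{x^nr_n}{2n},
\qquad r_n=\frac1{2\pi}\int_\R|\hat g|^{2n}d\omega .
\end{equation}
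Note that $r_n\le r_1=\int g^2$. \emph{Gaussian jitter} means independent $\mathcal N(0,\sigma^2)$ errors at the two detectors. In that case $|\hat g|^2=e^{-2\sigma^2\omega^2}$, and
\begin{equation}
\label{equ_G_gauss}
G(x)=\frac{\Li_{3/2}(x)}{4\sqrt{2\pi}\,\sigma}.
\end{equation}

Let $C$ be the secret key capacity per unit time, and let $C^\star$ be its supremum over the source brightness. Both are defined in Sec.~\ref{sec_model}. Our results are the following.
\begin{itemize}
\item The main result: if $\eta_A+\eta_B\le1/3$, then $C^\star=G(\eta_A\eta_B)$ for all dark count rates. We also give an explicit lower bound on $C^\star-C$ at each brightness. See Theorem~\ref{th_main}.
\item For a lossless link with Gaussian jitter and no dark counts, $C$ exceeds $G(1)$ at every sufficiently high brightness. Hence Theorem~\ref{th_main} cannot hold at all efficiencies. See Theorem~\ref{th_lossless}.
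\item At all efficiencies, $G(\eta_A\eta_B)\le C^\star\le2G(\eta_A\eta_B)$. See Proposition~\ref{prop_bounds}.
\item We find the single-frame rate of \cite{BS} up to $\bigO(e^{-\gamma/16})$, see Theorem~\ref{th_frame}. On the lossless Gaussian link, $C^\star$ is more than six times the best rate of such frames, see Corollary~\ref{cor_ppm}.
\end{itemize}

%%------------------------------------------------------------------
\section{Channel Models \label{sec_model}}
In the frame model of \cite{BS}, the detection times are $\tX=U+Z_1$ and $\tY=U+Z_2$. Here $U$ is uniform on $[0,1[$, and $Z_1,Z_2$ are $\mathcal N(0,\sigma^2)$, all three being independent. The pair $(X,Y)$ is $(\tX,\tY)$ conditioned on both times lying in $[0,1[$.

In the frameless model, pairs are emitted by a Poisson process of rate $\lambda$, the \emph{brightness}. Alice and Bob detect their photons independently, with probabilities $\eta_A,\eta_B\in\,]0,1]$. Each detection is displaced by jitter, independently from pair to pair. Bob's displacement minus Alice's is a random variable $W$ with density $g$. Independent Poisson dark counts of rates $\delta_A$ and $\delta_B$ are added. A pair detected by both parties is called a \emph{couple}. The rates of Alice's detections, Bob's detections, and couples are
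\[
\lambda_A=\eta_A\lambda+\delta_A,\qquad \lambda_B=\eta_B\lambda+\delta_B,\qquad \lambda_c=\eta_A\eta_B\lambda .
\]
By the marking and mapping theorems \cite[Ch.~5]{LP}, the couples $(x,y)$ form a Poisson process of intensity $\lambda_cg(y-x)$. The other detections form two further Poisson processes, of rates $\lambda_A-\lambda_c$ and $\lambda_B-\lambda_c$, and the three processes are independent. Thus the model depends only on $g$, $\lambda_A$, $\lambda_B$, and $\lambda_c$. We set
\begin{equation}
\label{equ_params}
\theta_A=\frac{\lambda_c}{\lambda_A},\quad \theta_B=\frac{\lambda_c}{\lambda_B},\quad \theta=\theta_A+\theta_B,\quad \rho^2=\theta_A\theta_B,\quad k(w)=\frac{\lambda_c\,g(w)}{\lambda_A\lambda_B}.
\end{equation}
Observe that $\theta\le\eta_A+\eta_B$ and $\rho^2\le\eta_A\eta_B$, and that $\rho^2\to\eta_A\eta_B$ as $\lambda\to\infty$.

Alice's \emph{record} $A$ is the set of her detection times in the window $[0,T[$. Bob's record $B$ is defined likewise, and $I_T=I(A;B)$. A rate $R$ is achievable if, as $T\to\infty$, private randomness and finitely many rounds of public discussion yield keys with at least $e^{RT}$ values such that:
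\begin{itemize}
\item the two keys agree with probability tending to one;
\item the joint law of Alice's key and the transcript approaches, in total variation, that of a uniform key independent of the transcript.
\end{itemize}
The capacity $C$ is the supremum of achievable rates, and $C^\star=\sup_{\lambda>0}C$ with all other physical parameters fixed. Binning, framing, and discarding frames are particular protocols. The next statement adapts the source-model theorem of \cite{Maurer,AC} to our records.

\begin{proposition}
\label{prop_capacity}
$C=\lim_{T\to\infty}I_T/T=\sup_{T>0}I_T/T$.
\end{proposition}
\begin{proof}
Alice's records on disjoint windows are independent, so $I_{T+T'}\ge I_T+I_{T'}$. Since $I_T\ge0$, Fekete's lemma equates the limit and the supremum. Public discussion cannot increase the conditional mutual information between the parties. As in \cite{Maurer,AC}, Fano's inequality then gives $(1-o(1))RT\le I_T+\bigO(1)$ for every achievable $R$.

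Conversely, fix $T$ and finite quantizations $\hat A,\hat B$ of the two records, and apply them to $n$ consecutive windows. The $\hat A_j$ are i.i.d. The sequence $(\hat A_j,\hat B_j)$ is stationary and ergodic, being a shift-covariant function of a stationary marked Poisson process. Put $H=H(\hat A|\hat B)$. Bob lists all sequences $(a_j)$ with $-\sum_j\log p(a_j|\hat B_j)\le n(H+\epsilon)$. The list has at most $e^{n(H+\epsilon)}$ members, and by the ergodic theorem it contains Alice's sequence with probability tending to one. A universal hash of $n(H+2\epsilon)$ nats lets Bob identify it. Privacy amplification \cite{BBCM} of Alice's i.i.d.\ sequence leaves $n(I(\hat A;\hat B)-4\epsilon)$ secret nats. Finally, $I_T$ is the supremum of $I(\hat A;\hat B)$ over quantizations.
\end{proof}

%%------------------------------------------------------------------
\section{Secrecy Rate of a Single-Pair Frame \label{sec_frame}}
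We first sharpen (\ref{equ_BS}) in its original setting. Let $\beta=(1+\sqrt2)/(2\sqrt\pi)$, let $m(x)=\frac12\Phi(x)+\frac12\Phi^2(x/\sqrt2)$, and let
\[
K=\frac{\beta}{\sqrt2}+\sqrt2\int_0^\infty(2\Phi-1)\,\Phi\log\Phi\,dx-4\int_0^\infty m\log m\,dx .
\]

\begin{theorem}
\label{th_frame}
In the frame model, as $\gamma=1/\sigma^2\to\infty$,
\begin{equation}
\label{equ_frame}
I(X;Y)=\frac12\log\frac{\gamma}{4\pi e}+\log(1-2\beta\sigma)+\frac{K\sigma}{1-2\beta\sigma}+\bigO(e^{-\gamma/16}).
\end{equation}
\end{theorem}
\begin{proof}
Rescale time so that the jitter has unit variance and the frame has length $\ell=1/\sigma$. Put $w=y-x$ and $t=(x+y)/2$. On $[0,\ell[^2$, the density of $(X,Y)$ is proportional to
\[
q(x,y)=\int_0^\ell\phi(x-u)\phi(y-u)\,du=g_0(w)F(t),
\]
where $g_0$ is the $\mathcal N(0,2)$ density and $F(t)=\Phi(\sqrt2t)-Q(\sqrt2(\ell-t))$. Let $m_\ell(x)=\int_0^\ell q\,dy$ and $D=\iint q$. Using $\log g_0=-\frac12\log(4\pi e)+\frac12-\frac{w^2}4$, we get
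\begin{equation}
\label{equ_frame_split}
I(X;Y)=\log\frac{D}{\sqrt{4\pi e}}+\frac1D\left[\iint q\Bigl(\frac12-\frac{w^2}4\Bigr)+\iint g_0F\log F-2\int_0^\ell m_\ell\log m_\ell\right].
\end{equation}

Let $\xi,\xi'$ be independent standard normal variables. We have $F(t)=\pr(0\le t+\xi'/\sqrt2\le\ell)$, and $t$ ranges over $[|w|/2,\ell-|w|/2]$. Take $w=\sqrt2\xi$ and integrate over $t$. With $S=(|\xi|+\max(|\xi|,|\xi'|))/\sqrt2$, this gives
\[
D=\E(\ell-S)^+,\qquad \iint q\Bigl(\frac12-\frac{w^2}4\Bigr)=\frac12\E\bigl[(1-\xi^2)(\ell-S)^+\bigr].
\]
Since $\pr(S>s)\le2e^{-s^2/4}$, dropping the positive parts costs $\bigO(e^{-\ell^2/5})$. Gaussian integration gives $\E S=2\beta$ and $\E[(\xi^2-1)S]=\sqrt2\beta$. Up to that error, $D=\ell-2\beta$ and the first integral in (\ref{equ_frame_split}) is $\beta/\sqrt2$.

By symmetry, the second integral is $2\int_0^{\ell/2}(2\Phi(\sqrt2t)-1)F\log F\,dt$. On this range, $|F(t)-\Phi(\sqrt2t)|\le e^{-\ell^2/4}$.

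For the third, note that $m_\ell(x)=\pr(x+\xi\in[0,\ell[,\ x+\xi+\xi'\in[0,\ell[)$. Also $\pr(x+\xi\ge0,\ x+\xi+\xi'\ge0)=m(x)$. Indeed, both sides tend to $1$ at $+\infty$ and have derivative $\phi(x)/2+g_0(x)\Phi(x/\sqrt2)$. Hence, on $[0,\ell/2]$,
\[
0\le m-m_\ell\le Q(\ell/2)+Q(\ell/\sqrt8)\le e^{-\ell^2/16}.
\]
Moreover, $m_\ell$ is symmetric about $\ell/2$.

For large $\ell$, all arguments of $z\log z$ above lie in $[1/4,1]$, where this function is Lipschitz. Extending the integrals from $\ell/2$ to infinity costs $\bigO(e^{-\ell^2/16})$. So the bracket in (\ref{equ_frame_split}) equals $K+\bigO(\ell e^{-\ell^2/16})$, and (\ref{equ_frame}) follows.
\end{proof}

Numerically, $K\approx2.39$ and $K-2\beta\approx1.03$. The first correction to the logarithmic formula is therefore about $1.03/\sqrt\gamma$, with no logarithmic factor.

%%------------------------------------------------------------------
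\section{Correlation Between the Two Records \label{sec_corr}}
We return to the frameless model and fix $T$. The couples with both times in the window define a matching $M$ between $A$ and $B$. Let $n_c$ be its mean size. The unmatched points $A_0\subset A$ and $B_0\subset B$ are independent Poisson processes, independent of the matched couples. Their intensities are $\lambda_Aa(x)$ and $\lambda_Bb(y)$, where
\[
a(x)=1-\lambda_B\int_0^Tk(y-x)\,dy\ge1-\theta_A,\qquad b(y)=1-\lambda_A\int_0^Tk(y-x)\,dx\ge1-\theta_B .
\]
The \emph{weight} of a matching is the product of $k(y-x)$ over its edges, $a(x)$ over Alice's unmatched points, and $b(y)$ over Bob's. Let $\Xi(A,B)$ be the sum of the weights of all matchings between $A$ and $B$. We write $\E_0$ for expectation when $A$ and $B$ are independent Poisson processes of rates $\lambda_A$ and $\lambda_B$.

\begin{lemma}
\label{lem_likelihood}
The density of $(A,B)$ with respect to the product of its marginals is $L=e^{n_c}\Xi(A,B)$. Given $(A,B)$, the probability of a matching is its weight divided by $\Xi(A,B)$.
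\end{lemma}
\begin{proof}
Multiply the densities of the three independent Poisson processes. The joint density of $(A,B,M)$ is $e^{n_c-\lambda_AT-\lambda_BT}\lambda_A^{|A|}\lambda_B^{|B|}$ times the weight of $M$. Sum over $M$ and divide by the two marginal densities.
\end{proof}

For the rest of this section, assume $\theta<1$, so that $\Xi>0$. The effect of one additional point on each side is measured by
\begin{equation}
\label{equ_R}
R(x,y)=\frac{\Xi(A+x,B+y)\,\Xi(A,B)}{\Xi(A+x,B)\,\Xi(A,B+y)} .
\end{equation}

\begin{lemma}
\label{lem_derivative}
With $\lambda_A$ and $\lambda_B$ held fixed, $I_T\to0$ as $\lambda_c\to0$, and
\begin{equation}
\label{equ_derivative}
\frac{\partial I_T}{\partial\lambda_c}=\int_0^T\!\!\int_0^Tg(y-x)\,\E\log R(x,y)\,dx\,dy .
\end{equation}
\end{lemma}
\begin{proof}
We have $(1-\theta)^{|A|+|B|}\le\Xi\le(1+|B|\sup k)^{|A|}$. Locally uniformly in $\lambda_c>0$, the derivative of $\log\Xi$ is $\bigO(|A|+|B|)$. The upper bound on $\Xi$, multiplied by any polynomial in $|A|$ and $|B|$, is integrable under $\E_0$. We may therefore take limits and derivatives inside $I_T=\E_0[L\log L]$. Since $L\to1$ as $\lambda_c\to0$, the first claim follows.

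Let a dot denote $\partial/\partial\lambda_c$. As $\E_0\dot L=0$, we have $\dot I_T=\E_0[\dot LF]$ with $F=\log L$. Differentiating the weights gives
\[
\dot L=\dot n_cL+\sum_{x\in A,\,y\in B}\dot k(y-x)L(A-x,B-y)+\sum_{x\in A}\dot a(x)L(A-x,B)+\sum_{y\in B}\dot b(y)L(A,B-y).
\]
Here $\dot n_c=\iint g$, $\lambda_A\lambda_B\dot k=g$, $\lambda_A\dot a=-\int g\,dy$, and $\lambda_B\dot b=-\int g\,dx$, with all integrals over the window. The Mecke formula under $\E_0$ turns $\E_0[\dot LF]$ into
\[
\iint g(y-x)\,\E\bigl[F(A,B)+F(A+x,B+y)-F(A+x,B)-F(A,B+y)\bigr]dx\,dy,
\]
which is (\ref{equ_derivative}).
\end{proof}

The next lemma is the bipartite case of a classical identity for matching polynomials \cite{HL,Godsil}. We include its proof to fix the weights. A \emph{path} $P$ from $x$ to $y$ is a sequence $x,y_1,x_1,\dots,y_{n-1},x_{n-1},y$, where $n\ge1$, the $x_i$ are distinct points of $A$, and the $y_i$ are distinct points of $B$. Let $k(P)$ be the product of $k$ over its $2n-1$ edges. Let $S_\circ=\{x_1,\dots,x_{n-1}\}$ and $S'_\circ=\{y_1,\dots,y_{n-1}\}$.

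\begin{lemma}
\label{lem_paths}
We have
\begin{equation}
\label{equ_paths}
R(x,y)=1+\sum_Pk(P)\,\frac{\Xi(A-S_\circ,B-S'_\circ)^2}{\Xi(A+x,B)\,\Xi(A,B+y)} .
\end{equation}
In particular, for every finite set $S'$, the ratio $\Xi(A,B+S')/\Xi(A,B)$ does not decrease when points are added to $A$.
\end{lemma}
\begin{proof}
The numerator of (\ref{equ_R}) is a sum over pairs $(M_1,M_2)$ of matchings, $M_1$ on $(A+x,B+y)$ and $M_2$ on $(A,B)$. In their union, the component of $x$ is an alternating path starting at $x$, possibly without edges.

Suppose this path does not end at $y$. Exchange $M_1$ and $M_2$ along it, and move $x$ from the first graph to the second. This preserves the product of the weights and gives a pair counted by $\Xi(A,B+y)\Xi(A+x,B)$. Every such pair arises exactly once. Indeed, in such a pair an alternating path from $x$ to $y$ would have even length, which is impossible in a bipartite graph, so the exchange can always be undone.

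The remaining pairs consist of a path $P$ from $x$ to $y$ and two arbitrary matchings of the other points. This proves (\ref{equ_paths}). The last claim follows from $R\ge1$ by adding points one at a time.
\end{proof}

We now bound the mean of $R$. Let $r(w)=\int g(u)g(u+w)\,du$, and let $r^{*n}$ be its $n$-fold convolution, with $r^{*0}$ the Dirac mass. Define
\[
k_n=\rho^{2n-2}\,k*r^{*(n-1)},\qquad z=\E\frac{k(W)}{1+k(W)},\qquad \epsilon_n=1+nz\bigl((1-\theta)^{-n}-1\bigr).
\]
The following estimate is the heart of the converse. Its strength is that $\epsilon_n-1$ is proportional to $z$, which vanishes at high brightness.

\begin{lemma}
\label{lem_mean}
For all $x,y$ in the window, $\E R(x,y)\le1+\sum_{n\ge1}\epsilon_nk_n(y-x)$.
\end{lemma}
\begin{proof}
Write $\Xi[S,S']=\Xi(A+S,B+S')$ and $\Xi=\Xi[\emptyset,\emptyset]$. For a path, put $S=S_\circ+x$ and $S'=S'_\circ+y$, so that $|S|=|S'|=n$. We take the mean of (\ref{equ_paths}) by writing $\E=\E_0[L\,\cdot\,]$, applying the Mecke formula to the interior points, and returning to $\E$. The result is
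\begin{equation}
\label{equ_mean_paths}
\E R(x,y)=1+\sum_{n\ge1}(\lambda_A\lambda_B)^{n-1}\int k(P)\;\E\left[\frac{\Xi\;\Xi[S_\circ,S'_\circ]}{\Xi[S,S'_\circ]\;\Xi[S_\circ,S']}\right]dx_1dy_1\cdots dx_{n-1}dy_{n-1}.
\end{equation}
When the interior points range over all of $\R$, $(\lambda_A\lambda_B)^{n-1}\int k(P)=k_n(y-x)$. It is therefore enough to bound the expectation in (\ref{equ_mean_paths}) by $\epsilon_n$. We do so in four steps.

\emph{(i) Separating the two sides.} By the monotonicity in Lemma~\ref{lem_paths},
\[
\frac{\Xi[S_\circ,S']}{\Xi[S_\circ,S'_\circ]}\ge\frac{\Xi[\emptyset,S']}{\Xi[\emptyset,S'_\circ]},\qquad
\frac{\Xi[S,S'_\circ]}{\Xi[S,\emptyset]}\ge\frac{\Xi[\emptyset,S'_\circ]}{\Xi}.
\]
Multiplying these shows that the ratio in (\ref{equ_mean_paths}) is at most $\Xi^2/(\Xi[S,\emptyset]\,\Xi[\emptyset,S'])$.

\emph{(ii) Revealing the unmatched points.} A matching on $(A+S,B)$ consists of a matching on $(A,B)$ and a matching between $S$ and the points of $B$ left free by the first. By Lemma~\ref{lem_likelihood}, $\Xi[S,\emptyset]/\Xi=\E[\Lambda|A,B]$, where
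\[
\Lambda=\sum_{\text{matchings of $S$ with $B_0$}}\ \prod_{\text{edges }(u,v)}\frac{k(v-u)}{b(v)}\prod_{u\in S\text{ unmatched}}a(u).
\]
In the same way, $\Xi[\emptyset,S']/\Xi=\E[\Lambda'|A,B]$, where $\Lambda'$ depends only on $A_0$. The function $(s,t)\mapsto1/(st)$ is convex for $s,t>0$, and $A_0$ and $B_0$ are independent. By Jensen's inequality, the expectation in (\ref{equ_mean_paths}) is at most $\E[1/\Lambda]\,\E[1/\Lambda']$.

\emph{(iii) Coloring.} Give each point of $B_0$ an independent uniform color $u\in S$, and set
\[
\Lambda_u=a(u)+\sum_{v\in B_0\text{ of color }u}j(v),\qquad j(v)=\frac{n\,k(v-u)}{b(v)} .
\]
Expanding the product shows that $\Lambda=\E[\prod_u\Lambda_u|B_0]$. The color classes are independent Poisson processes of intensity $\lambda_Bb/n$. Jensen's inequality thus gives $\E[1/\Lambda]\le\prod_u\E[1/\Lambda_u]$.

Apply the Mecke formula to $1=\E[\Lambda_u/\Lambda_u]$:
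\[
1=a(u)\,\E\frac1{\Lambda_u}+\lambda_B\int_0^Tk(v-u)\,\E\frac1{\Lambda_u+j(v)}\,dv .
\]
Since $\Lambda_u\ge a(u)$ and $a(u)b(v)\ge1-\theta$,
\[
\frac1{\Lambda_u+j}=\frac1{\Lambda_u}\Bigl(1-\frac j{\Lambda_u+j}\Bigr)\ge\frac1{\Lambda_u}\Bigl(1-\frac{nk}{1-\theta+nk}\Bigr).
\]
Recall that $a(u)+\lambda_B\int_0^Tk\,dv=1$ and $\lambda_Bk=\theta_Ag$. We obtain
\[
\E\frac1{\Lambda_u}\le\frac1{1-\theta_Aw_n},\qquad w_n=\E\frac{nk(W)}{1-\theta+nk(W)} .
\]
The factors of $\Lambda'$ obey the same bound with $\theta_B$. Hence $\E[1/\Lambda]\,\E[1/\Lambda']\le(1-\theta w_n)^{-n}$.

\emph{(iv) Simplifying.} By convexity of $s\mapsto1/(1-\theta s)$,
\[
\frac1{1-\theta w_n}\le1+\frac{\theta z_n}{1-\theta},\qquad z_n=\E\frac{nk(W)}{1+nk(W)}\le\min(1,nz).
\]
The $n$th power of the right side is convex in $z_n\in[0,1]$. It is therefore at most $1+z_n((1-\theta)^{-n}-1)\le\epsilon_n$.
\end{proof}

%%------------------------------------------------------------------
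\section{Secret Key Rates Without Frames \label{sec_rates}}
\subsection{Bounds at Arbitrary Efficiencies}
Let $\mathcal K$ be the operator on $L^2([0,T[)$ with kernel $g(y-x)$, and let $\tau_n(T)=\Tr(\mathcal K\mathcal K^*)^n$. This trace is the integral of a cyclic product of $2n$ factors $g$ over $[0,T[^{2n}$. Integrating out a common translation of the $2n$ points gives the factor $(T-\text{their diameter})^+$. By monotone convergence,
\begin{equation}
\label{equ_trace}
\tau_n(T)/T\ \uparrow\ r^{*n}(0)=r_n\qquad(T\to\infty).
\end{equation}
The lower bound below comes from the central limit theorem. The upper bound is a second-moment calculation, close in spirit to those for permutation mixtures in \cite{HNW}.

\begin{proposition}
\label{prop_bounds}
For all efficiencies and dark count rates, $\liminf_{\lambda\to\infty}C\ge G(\eta_A\eta_B)$. At every brightness, $C\le2G(\rho^2)$. Consequently, $G(\eta_A\eta_B)\le C^\star\le2G(\eta_A\eta_B)$.
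\end{proposition}
\begin{proof}
Split the window into $J$ equal bins, and standardize each party's counts. As $\lambda\to\infty$, the two count vectors converge jointly in law to standard Gaussian vectors. Their cross-covariance is $\sqrt{\eta_A\eta_B}\,\mathcal K_J$, where $\mathcal K_J$ is the compression of $\mathcal K$ to functions constant on bins. Mutual information is lower semicontinuous under convergence in law, so
\[
\liminf_{\lambda\to\infty}C\ge-\frac1{2T}\log\det(1-\eta_A\eta_B\mathcal K_J\mathcal K_J^*)=\sum_{n\ge1}\frac{(\eta_A\eta_B)^n}{2nT}\Tr(\mathcal K_J\mathcal K_J^*)^n .
\]
As $J\to\infty$, $\mathcal K_J\to\mathcal K$ in Hilbert--Schmidt norm. Let $J\to\infty$ and then $T\to\infty$. Fatou's lemma and (\ref{equ_trace}) give the first claim.

For the second, we may assume $G(\rho^2)<\infty$. Let $\mathcal I_n^A$ and $\mathcal I_n^B$ be the multiple Wiener--It\^o integrals of the two independent processes under $\E_0$ \cite[Ch.~12]{LP}. Integrals of different orders are orthogonal, and $\E_0\mathcal I_n(f)^2=n!\|f\|^2$ for symmetric $f$. Let $\pi_n$ be the permanent of the $n\times n$ matrix $[k(y_j-x_i)]$, and put
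\[
L'=\sum_{n\ge0}(n!)^{-2}(\mathcal I_n^A\otimes\mathcal I_n^B)(\pi_n).
\]
Decomposing permutations into cycles, we find
\[
\E_0L'^2=\sum_{n\ge0}\frac{\|\pi_n\|^2}{(n!)^2}=\exp\sum_{n\ge1}\frac{\rho^{2n}\tau_n(T)}n\le e^{2TG(\rho^2)} .
\]
For a function $u$ with values in $[-1,0]$, let
\[
\mathcal E_A(u)=e^{-\lambda_A\int u}\prod_{x\in A}(1+u(x))=\sum_{n\ge0}\frac{\mathcal I_n^A(u^{\otimes n})}{n!},
\]
and define $\mathcal E_B(v)$ likewise. Orthogonality gives
\[
\E_0[L'\mathcal E_A(u)\mathcal E_B(v)]=\exp\Bigl(\lambda_c\iint u(x)v(y)g(y-x)\,dx\,dy\Bigr).
\]
The generating functional of a Poisson process gives the same value for $\E[\mathcal E_A(u)\mathcal E_B(v)]$. These functionals determine a finite signed measure, so $L'=L$. Finally, $I_T=\E\log L\le\log\E L=\log\E_0L^2\le2TG(\rho^2)$.
\end{proof}

%%------------------------------------------------------------------
\subsection{Maximal Secrecy Rate of a Lossy Link}
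We now remove the factor of two.

\begin{theorem}
\label{th_main}
Let $g$ be any bounded density. If $\theta_A+\theta_B\le1/3$, then
\begin{equation}
\label{equ_main}
C\le G(\rho^2)-\frac{\lambda_c}{60}\int_\R\frac{g(w)\,k(w)^2}{1+k(w)}\,dw .
\end{equation}
In particular, if $\eta_A+\eta_B\le1/3$, then for all dark count rates
\begin{equation}
\label{equ_main_star}
C^\star=-\frac1{4\pi}\int_\R\log\bigl(1-\eta_A\eta_B|\hat g(\omega)|^2\bigr)d\omega .
\end{equation}
This value is the limit of $C$ as $\lambda\to\infty$, and no finite brightness attains it.
\end{theorem}
\begin{proof}
In this proof, $k$ and $k_n$ are evaluated at $W$. Let $V=\sum_n\epsilon_nk_n$, so that $V\ge k$. By Lemmas~\ref{lem_derivative} and~\ref{lem_mean} and Jensen's inequality,
\begin{equation}
\label{equ_step1}
\frac1T\frac{\partial I_T}{\partial\lambda_c}\le\E\log(1+V)\le\E V-\frac12\,\E\frac{k^2}{1+k}.
\end{equation}
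The second inequality holds because $v-\log(1+v)\ge v^2/(2(1+v))$, and this lower bound increases with $v\ge0$.

By Parseval's identity, $\lambda_c\E k_n=\rho^{2n}r_n$. Since $r_n\le r_1$, we also have $\E k_n\le\rho^{2n-2}\E k$. The variables $k$ and $k/(1+k)$ are increasing functions of $k$, so Chebyshev's association inequality gives $z\,\E k\le\E[k^2/(1+k)]$. Therefore
\[
\sum_{n\ge1}(\epsilon_n-1)\E k_n\le s(\theta,\rho)\,\E\frac{k^2}{1+k},\qquad
s(\theta,\rho)=\sum_{n\ge1}n\rho^{2n-2}\bigl((1-\theta)^{-n}-1\bigr).
\]
Substituting in (\ref{equ_step1}), we reach
\begin{equation}
\label{equ_step2}
\frac{\lambda_c}T\frac{\partial I_T}{\partial\lambda_c}\le\sum_{n\ge1}\rho^{2n}r_n-\lambda_c\Bigl(\frac12-s(\theta,\rho)\Bigr)\E\frac{k^2}{1+k}.
\end{equation}

Now replace $\lambda_c$ by $u\lambda_c$, $0<u\le1$, keeping $\lambda_A$ and $\lambda_B$ fixed. This multiplies $\theta$, $\rho$, and $k$ by $u$. The function $s$ is a power series with nonnegative coefficients and no constant term, and $\rho\le\theta/2\le1/6$. Hence
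\[
s(u\theta,u\rho)\le u\,s\Bigl(\frac13,\frac16\Bigr)=u\Bigl(\frac{864}{529}-\frac{1296}{1225}\Bigr)\le\frac{3u}5 .
\]
Integrate (\ref{equ_step2}) against $du/u$ over $]0,1]$. By (\ref{equ_G}), the first term yields $G(\rho^2)$, so
\[
\frac{I_T}T\le G(\rho^2)-\lambda_c\,\E\left[k^2\int_0^1\Bigl(\frac12-\frac{3u}5\Bigr)\frac{u^2\,du}{1+uk}\right].
\]
The factor $\frac12-\frac{3u}5$ changes sign at $u=5/6$. Replacing $1+uk$ by $1+5k/6$ can thus only decrease the integrand. As $\int_0^1(\frac12-\frac{3u}5)u^2du=\frac1{60}$, the inner integral is at least $1/(60(1+k))$. Proposition~\ref{prop_capacity} now gives (\ref{equ_main}).

If $\eta_A+\eta_B\le1/3$, then (\ref{equ_main}) applies at every $\lambda$ and shows that $C<G(\rho^2)\le G(\eta_A\eta_B)$. Proposition~\ref{prop_bounds} supplies the matching limit.
\end{proof}

\begin{corollary}
\label{cor_gauss}
For Gaussian jitter, $\eta_A+\eta_B\le1/3$, and any dark count rates,
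\[
C^\star=\frac{\Li_{3/2}(\eta_A\eta_B)}{4\sqrt{2\pi}\,\sigma}.
\]
\end{corollary}
\begin{proof}
Combine (\ref{equ_G_gauss}) and (\ref{equ_main_star}).
\end{proof}

%%------------------------------------------------------------------
\subsection{The Lossless Link \label{sec_lossless}}
We show next that Theorem~\ref{th_main} needs a hypothesis on the loss. Assume Gaussian jitter, $\eta_A=\eta_B=1$, and no dark counts. We use de Bruijn's identity \cite{Stam} to bound $C$ below through an estimation problem, and then exhibit a good estimator.

The problem is the following. Consider the couples of a lossless link with brightness $\ell$ and delay density $\phi$. Their intensity is $\ell\mu$, where $\mu(dx,dy)=\phi(y-x)\,dx\,dy$. Add one more Alice point at an independent standard normal position $\xi$, which is to be estimated. For real Schwartz functions $\alpha$ and $\psi$, let $h(x,y)=\alpha(x)+\psi(y)$ and $e_h=\alpha(\xi)$. The centered linear statistic of the two records is
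\[
Y_h=X_h+e_h,\qquad X_h=\sum_{\text{couples}}h(x,y)-\ell\int h\,d\mu .
\]
Define $\mathcal V(\ell)=\sup_F\E[2\xi F-F^2]$, where $F$ ranges over polynomials in finitely many $Y_h$. By approximation, the supremum is unchanged if $\alpha$ and $\psi$ are required to have compact support.

\begin{lemma}
\label{lem_debruijn}
For the lossless Gaussian link,
\[
C\ge\frac\lambda2\int_{2\sigma^2}^\infty\mathcal V(\lambda\sqrt t)\,\frac{dt}t .
\]
\end{lemma}
\begin{proof}
Keep Alice's points in $[0,T[$ and reduce the times of their partners modulo $T$. Let $J_T(t)$ be the mutual information of this circular model when the delay variance is $t$.

We first show that $J_T(2\sigma^2)\le I_T+\bigO(\log T)$. The couples that do not wrap around are independent of those that do, so $J_T$ is at most the sum of their two mutual informations.

The former are the matched points of the window. They are recovered from $A$ and $B$ by marking the unmatched points. Given $A$, Alice's marks are independent. Their entropy is $\lambda\int_0^TH_2(\pr(x+W\notin[0,T[))\,dx=\bigO(1)$, where $H_2$ is the binary entropy. The same holds for Bob. So these couples contribute at most $I_T+\bigO(1)$.

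The number $N'$ of wrapping couples is Poisson with mean $\lambda\E\min(|W|,T)$. Given $N'$, they are i.i.d.\ with a density on $[0,T[^2$ that is bounded uniformly in $T\ge1$. They contribute at most $H(N')+\E N'\cdot\bigO(\log T)=\bigO(\log T)$.

Next, condition on Alice's $N$ points and list Bob's points in random order. Their density $p_t$ on the torus solves $\partial_tp_t=\frac12\Delta p_t$, and $J_T(t)=H(N)+\E[N\log T-h(p_t)]$, with $h(p_t)$ the differential entropy. Let $\xi_i$ be the real displacement from Bob's point $y_i$ to its partner. Then $\partial_{y_i}\log p_t=\E[\xi_i|A,B]/t$. De Bruijn's identity $\frac d{dt}h(p_t)=\frac12\int|\nabla p_t|^2/p_t$ and the bound $h(p_t)\le N\log T$ give
\[
J_T(2\sigma^2)\ge\int_{2\sigma^2}^\infty\frac1{2t^2}\,\E\sum_i\bigl(\E[\xi_i|A,B]\bigr)^2dt .
\]
For any function $F_i$ of the records, $\E[\xi_i|A,B]^2\ge\E[2\xi_iF_i-F_i^2|A,B]$. Take for $F_i$ a fixed polynomial in compactly supported linear statistics of the other points, as seen from $y_i$. By the Mecke formula, the mean of the sum over $i$ is $\lambda T$ times the mean for one added couple with Bob's point at the origin. As $T\to\infty$, the moments involved converge to those on the line. Rescaling time by $\sqrt t$, we get
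\[
\liminf_{T\to\infty}\frac1T\,\E\sum_i\bigl(\E[\xi_i|A,B]\bigr)^2\ge\lambda t\,\mathcal V(\lambda\sqrt t).
\]
Fatou's lemma and Proposition~\ref{prop_capacity} conclude the proof.
\end{proof}

For frequencies with $\omega_1+\omega_2+\omega_3=0$, and for $\{i,j,l\}=\{1,2,3\}$, put
\[
q_i=e^{-\omega_i^2/2},\qquad d_i=1-q_i^2,\qquad p_i=q_i-q_jq_l,\qquad \Psi=\frac{p_1p_2p_3}{d_1d_2d_3}.
\]
Double integrals over frequencies are taken against $d\omega_1d\omega_2/(2\pi)^2$, which is invariant under permutations of the three frequencies. We have
\begin{equation}
\label{equ_pi}
p_i=q_jq_l(e^{-\omega_j\omega_l}-1),\qquad |p_i|\le|\omega_j\omega_l|\sqrt{q_i},\qquad d_i\ge\frac{\omega_i^2}{1+\omega_i^2}.
\end{equation}
The middle bound follows from the mean value theorem and $q_jq_l\le\sqrt{q_i}$. If three nonzero numbers sum to zero, exactly one of their pairwise products is positive. So exactly one $p_i$ is negative, and $\Psi<0$ almost everywhere. By (\ref{equ_pi}), $\Psi$ is bounded and decays rapidly. Define the positive constants
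\[
v_0=\frac1{2\pi}\int_\R\frac{\omega^2e^{-\omega^2}}{1-e^{-\omega^2}}\,d\omega=\frac{\zeta(3/2)}{4\sqrt\pi},\qquad v_1=-\frac13\iint\Psi .
\]

\begin{lemma}
\label{lem_estimator}
As $\ell\to\infty$, $\mathcal V(\ell)\ge v_0/\ell+(v_1-o(1))/\ell^2$.
\end{lemma}
\begin{proof}
Write $q=e^{-\omega^2/2}$ and $d=1-q^2$. Norms and inner products are those of $L^2(\mu)$. For $h=\alpha(x)+\psi(y)$, put $\chi=\psi+\phi*\alpha$ and $D(h)=\E[\xi e_h]$. Then
\begin{equation}
\label{equ_norm}
\|h\|^2=\frac1{2\pi}\int\bigl(d\,|\hat\alpha|^2+|\hat\chi|^2\bigr)d\omega,\qquad D(h)=\frac1{2\pi}\int i\omega q\,\hat\alpha\,d\omega .
\end{equation}

\emph{(i) A quadratic estimator.} For $\epsilon>0$, let $f$ be the function $h$ with $\hat\alpha=-i\omega q/(d+\epsilon)$ and $\chi=0$. Fix real numbers $c_j$ and functions $h_j$, finitely many, and take
\[
F=\frac{Y_f}\ell+\frac1{\ell^2}\sum_jc_j\bigl(Y_{h_j}^2-\ell\|h_j\|^2\bigr).
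\]
The variables $X_h$ are centered and independent of $\xi$. Their joint cumulants of order two or more are $\ell$ times the $\mu$-integral of the product of the functions. Hence
\begin{align*}
\E[\xi F]&=D(f)/\ell+\sum_jc_j\E[\xi e_{h_j}^2]/\ell^2,\qquad \E Y_f^2=\ell\|f\|^2+\E e_f^2,\\
\E[Y_f(Y_h^2-\ell\|h\|^2)]&=\ell\int fh^2d\mu+2\ell\langle f,h\rangle\E e_h+\E[e_fe_h^2],\\
\E[(Y_h^2-\ell\|h\|^2)(Y_{h'}^2-\ell\|h'\|^2)]&=2\ell^2\langle h,h'\rangle^2+\bigO(\ell).
\end{align*}
Let $\epsilon\to0$ at fixed $\ell$. By (\ref{equ_norm}), $D(f)\to v_0$, $\|f\|^2\to v_0$, and $\langle f,h\rangle\to D(h)$. Since $\E e_f=0$, the quantity $\E e_f^2$ is a variance. The covariance of $e^{i\omega_1\xi}$ and $e^{i\omega_2\xi}$, without conjugation, is $p_3$. Dominated convergence, using (\ref{equ_pi}), gives
\[
\E e_f^2\to-\iint\omega_1\omega_2M_3,\qquad\text{where } M_i=\frac{q_jq_lp_i}{d_jd_l}.
\]
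In particular, $\E[e_fe_h^2]$ stays bounded. With $\Theta=\sum_jc_jh_j\otimes h_j$, we obtain
\begin{equation}
\label{equ_Vbound}
\mathcal V(\ell)\ge\frac{v_0}\ell+\frac1{\ell^2}\Bigl(2\sum_jc_j\Gamma(h_j,h_j)-2\|\Theta\|^2+\iint\omega_1\omega_2M_3\Bigr)-\bigO(\ell^{-3}),
\end{equation}
where $\Gamma$ is the symmetric bilinear form
\[
\Gamma(h,h')=\E[\xi e_he_{h'}]-\lim_{\epsilon\to0}\int fhh'\,d\mu-D(h)\E e_{h'}-D(h')\E e_h .
\]

\emph{(ii) The best quadratic part.} Below, the transforms for $h$ are evaluated at $\omega_1$ and those for $h'$ at $\omega_2$. Fourier inversion, with (\ref{equ_pi}) justifying the limit, gives
\begin{align*}
\E[\xi e_he_{h'}]&=-\iint i\omega_3q_3\,\hat\alpha\hat\alpha',\\
D(h)\E e_{h'}+D(h')\E e_h&=-\iint i\omega_3q_1q_2\,\hat\alpha\hat\alpha',\\
\lim_{\epsilon\to0}\int fhh'\,d\mu&=-\iint\frac{i\omega_3q_3}{d_3}\bigl(d_3\hat\alpha\hat\alpha'+p_2\hat\alpha\hat\psi'+p_1\hat\psi\hat\alpha'\bigr).
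\end{align*}
Substitute $\hat\psi=\hat\chi-q\hat\alpha$, and use $q_1q_2d_3-q_3(q_1p_1+q_2p_2)=p_1p_2$. Then
\[
\Gamma(h,h')=\iint\frac{i\omega_3}{d_3}\bigl(p_1p_2\,\hat\alpha\hat\alpha'+q_3p_2\,\hat\alpha\hat\chi'+q_3p_1\,\hat\chi\hat\alpha'\bigr).
\]
By (\ref{equ_norm}), $h\mapsto(\sqrt d\,\hat\alpha,\hat\chi)$ is an isometry, and its range is dense among pairs of Fourier transforms of real $L^2$ functions. The squared Hilbert--Schmidt norm of $\Gamma$ is therefore
\[
\|\Gamma\|^2=\iint\omega_3^2N_3,\qquad\text{where } N_i=\frac{p_j^2p_l^2+q_i^2(p_j^2d_j+p_l^2d_l)}{d_jd_ld_i^2}.
\]
It is finite by (\ref{equ_pi}). Finite sums $\Theta$ are dense among symmetric tensors, so the supremum of $2\sum_jc_j\Gamma(h_j,h_j)-2\|\Theta\|^2$ is $\|\Gamma\|^2/2$. In view of (\ref{equ_Vbound}), it remains to prove
\begin{equation}
\label{equ_target}
\iint\Bigl(\frac12\omega_3^2N_3+\omega_1\omega_2M_3\Bigr)=v_1 .
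\end{equation}

\emph{(iii) Symmetrization.} Regard $\Psi$ as a rational function of $q_1,q_2,q_3$. We claim that
\begin{equation}
\label{equ_identity}
N_3+M_3-M_1-M_2=-q_3\,\partial\Psi/\partial q_3 .
\end{equation}
Multiply both sides by $d_1d_2d_3^2$, and use $q_1d_3=p_1+q_3p_2$ and $q_2d_3=p_2+q_3p_1$. The right side becomes $q_3p_3(p_1^2+p_2^2)-q_3d_3p_1p_2$. The left side becomes
\[
q_3p_3(p_1^2+p_2^2)+p_1p_2\bigl[p_1p_2-q_3(d_1+d_2)+(1+q_3^2)p_3\bigr].
\]
The bracket expands to $-q_3d_3$, which proves (\ref{equ_identity}).

Now write $\omega_1\omega_2=(\omega_3^2-\omega_1^2-\omega_2^2)/2$, and add the three cyclic permutations of the integrand in (\ref{equ_target}). By (\ref{equ_identity}), the sum is
\[
-\frac12\sum_i\omega_i^2q_i\frac{\partial\Psi}{\partial q_i}=\frac12\,\varrho\,\frac{\partial\Psi}{\partial\varrho},
\]
where $\varrho$ is the radial coordinate of the plane $(\omega_1,\omega_2)$. Integrating by parts along each ray gives $-\iint\Psi=3v_1$. This proves (\ref{equ_target}).
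\end{proof}

\begin{theorem}
\label{th_lossless}
For Gaussian jitter, $\eta_A=\eta_B=1$, and no dark counts, as $\lambda\sigma\to\infty$,
\begin{equation}
\label{equ_lossless}
C\ge\frac{\zeta(3/2)}{4\sqrt{2\pi}\,\sigma}+\frac{v_1-o(1)}{4\lambda\sigma^2},\qquad v_1>0 .
\end{equation}
Moreover, there is $\eta_1<1$ such that $C^\star>G(\eta_A\eta_B)$ for Gaussian jitter without dark counts whenever $\eta_A,\eta_B>\eta_1$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$. When $\lambda\sigma$ is large, Lemma~\ref{lem_estimator} applies at $\ell=\lambda\sqrt t$ for every $t\ge2\sigma^2$. Lemma~\ref{lem_debruijn} then gives
\[
C\ge\frac12\int_{2\sigma^2}^\infty\Bigl(\frac{v_0}{t^{3/2}}+\frac{v_1-\epsilon}{\lambda t^2}\Bigr)dt=\frac{v_0}{\sqrt2\,\sigma}+\frac{v_1-\epsilon}{4\lambda\sigma^2},
\]
which is (\ref{equ_lossless}). Choose $\lambda$ and $T$ with $I_T/T>G(1)$ on the lossless link. The law of $(A,B)$ is continuous in total variation as a function of the efficiencies, so $I_T$ is lower semicontinuous in them. Hence $I_T/T>G(1)\ge G(\eta_A\eta_B)$ for efficiencies close enough to one.
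\end{proof}

%%------------------------------------------------------------------
\subsection{Comparison with Frames and a Summary of the Limits}
Consider the scheme of \cite{BS} on the lossless Gaussian link, with frames of length $\tau$. A frame is used if exactly one pair is emitted in it and both detections of that pair stay inside it. Let $p$ be the probability of the second event given the first. The rate per unit time is then $R_{\rm PPM}=\lambda e^{-\lambda\tau}p\,I(X;Y)$.

\begin{corollary}
\label{cor_ppm}
For Gaussian jitter, no loss, and no dark counts, $R_{\rm PPM}<0.0431/\sigma<C^\star/6$ for all $\lambda$ and $\tau$.
\end{corollary}
\begin{proof}
Each party can tell whether its own detection lies in the frame. Thus
\[
p\,I(X;Y)\le I(\tX;\tY)\le I(U;\tY)\le\frac12\log\Bigl(1+\frac{\tau^2}{12\sigma^2}\Bigr).
\]
Use $\lambda e^{-\lambda\tau}\le1/(e\tau)$ and $\log(1+x^2)\le0.81x$ to get the first inequality. The second follows from $C^\star\ge G(1)>0.2605/\sigma$.
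\end{proof}

Table~\ref{tab_limits} collects the resulting limits for Gaussian jitter. The first three rows hold for any dark count rates, and the last two assume none.

\begin{table}[!h]
\centering
\caption{Maximal secret key rates over all brightnesses, in nats per time $\sigma$.}
\label{tab_limits}
\begin{tabular}{|c|c|c|c|}\hline
$\eta_A=\eta_B$ & Protocols & Maximal rate & Source \\ \hline\hline
$1/100$ & all & $9.974\times10^{-6}$ & Corollary~\ref{cor_gauss} \\ \hline
$1/10$ & all & $1.001\times10^{-3}$ & Corollary~\ref{cor_gauss} \\ \hline
$1/6$ & all & $2.798\times10^{-3}$ & Corollary~\ref{cor_gauss} \\ \hline
$1$ & all & between $0.2605$ and $0.5211$ & Proposition~\ref{prop_bounds} \\ \hline
$1$ & single-pair frames & at most $0.0431$ & Corollary~\ref{cor_ppm} \\ \hline
\end{tabular}
\end{table}

%%------------------------------------------------------------------
\section{Conclusions}
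We studied TE-QKD with a Poisson source, jitter, loss, and dark counts, against an eavesdropper who hears only the public discussion. When the two efficiencies sum to at most $1/3$, we found the exact maximal key rate over all protocols and brightnesses. For Gaussian jitter on a nearly lossless link without dark counts, a source of finite brightness beats that formula. We do not claim that $1/3$ is the best threshold, and beyond it we determine the maximal rate only within a factor of two. Two problems remain open: to locate the efficiencies at which the formula stops being exact, and to include detector downtime, which limits the brightness that a real system can use.

%%------------------------------------------------------------------
\end{document}
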